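\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Sy}{{\mathcal S}}
\newcommand{\Or}{{\mathcal O}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rank}}
\numberwithin{equation}{section}

\title{A comparison theorem for Wishart processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider two Wishart processes $X$ and $Y$ of size $m\geq 2$, with dimensions
$\delta$, $\gamma$ and starting points $x$, $y$. We ask when they can be realized as
Wishart processes in one filtration so that $Y_t-X_t$ remains a non-negative matrix.
We prove that this is possible if and only if there exists a Wishart process of
dimension $\gamma-\delta$ starting from $y-x$. In particular, however large the two
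dimensions are, their difference must lie in $\{0,1,\ldots,m-2\}\cup[m-1,\infty)$.
The same condition is necessary for a bound $X_t\leq cY_t$ on a bounded time interval,
with any constant $c$. The proof combines small time large deviations with a rigidity
theorem for the Bures--Wasserstein distance. For dimensions larger than $m-1$, we also
treat Wishart processes with mean reversion, and we show that two solutions driven by
the same Brownian motion are almost surely ordered only if they coincide.
\end{abstract}

\section{Introduction}
Fix $m\geq2$ and let $\Sy_m^+$ be the cone of real symmetric non-negative $m\times m$
matrices. We write $x\leq y$ when $y-x\in\Sy_m^+$, $x>0$ when $x$ is positive definite,
and $A'$ for the transpose of $A$. A Wishart process of dimension $\delta$ is an
$\Sy_m^+$-valued weak solution of
\begin{equation}\label{sde}
dX_t=\sqrt{X_t}\,dB_t+dB'_t\sqrt{X_t}+\delta I_m\,dt,\qquad X_0=x,
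\end{equation}
where $B$ is an $m\times m$ Brownian matrix. Let
$${\cal G}_m=\{0,1,\ldots,m-2\}\cup[m-1,\infty)$$
be the Gindikin set. We say that $(\delta,x)$ is {\it admissible} if
$$\delta\in{\cal G}_m,\qquad x\in\Sy_m^+,\qquad
\rk(x)\leq\delta\ \mbox{ when }\delta<m-1.$$
The following facts are due to Bru \cite{Bru} and to Graczyk, Ma{\l}ecki and
Mayerhofer \cite[Theorem 1.3]{GMM}:
\begin{itemize}
\item[] equation \eqref{sde} has a solution if and only if $(\delta,x)$ is admissible.
Its law $Q_x^\delta$ is unique, and the sum of two independent processes with laws
$Q^\delta_x$ and $Q^\eta_z$ has law $Q^{\delta+\eta}_{x+z}$.
\end{itemize}

For squared Bessel processes ($m=1$), the comparison theorem says that two solutions
driven by the same Brownian motion are ordered whenever their dimensions and starting
points are ordered \cite[Chap.~IX and XI]{RY}. An ordered pair can also be built by
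adding an independent process, thanks to infinite divisibility. In her study of large
deviations, Donati-Martin \cite{DM} points out that infinite divisibility is lost for
matrices, so that arguments based on additivity apply only to some dimensions. The
large deviation principle survives this loss. Our question is whether the comparison
theorem survives it too.

We allow much more freedom than a common Brownian motion. An {\it adapted coupling} of
$Q_x^\delta$ and $Q_y^\gamma$ is a pair $(X,Y)$ of solutions of the two equations on
one filtered probability space, each driven by its own Brownian matrix of that
filtration. The dependence between the two Brownian matrices is arbitrary. In
particular, the pair need not be Markov, and $Y-X$ need not be a Wishart process or be
independent of $X$.

\begin{theo}\label{main}
Let $m\geq2$ and $T>0$, and let $(\delta,x)$ and $(\gamma,y)$ be admissible. The
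following are equivalent.
\begin{itemize}
\item[i)] There are a constant $c\geq1$ and an adapted coupling of $Q_x^\delta$ and
$Q_y^\gamma$ such that a.s.\ $X_t\leq cY_t$ for all $t\leq T$.
\item[ii)] There is an adapted coupling such that a.s.\ $X_t\leq Y_t$ for all $t\geq0$.
\item[iii)] The pair $(\gamma-\delta,\,y-x)$ is admissible.
\end{itemize}
Moreover, for every coupling as in i), a.s.\ $(\gamma-\delta,\,Y_t-X_t)$ is admissible
for all $t\leq T$.
\end{theo}

\noindent
{\bf Remark:} Thus two Wishart processes can be ordered only when additivity already
orders them. Take $m=3$, $x=y=0$ and $\delta=100$. An ordered adapted coupling exists
for $\gamma=101$ and for $\gamma\geq102$. For $\gamma=100.5$ or $101.5$, no adapted
coupling achieves even $X\leq10^6\,Y$ on $[0,1]$. This cannot be seen at a fixed time:
the laws of $X_1$ and $Y_1$ can be ordered for every $\gamma\geq100$ (see
Subsection 5.1).

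\medskip
We obtain Theorem \ref{main} from a result on processes with mean reversion. Given
real $m\times m$ matrices $M$ and $N$, replace the constant drifts in the equations for
$X$ and $Y$ by $f(X_t)$ and $g(Y_t)$, where
\begin{equation}\label{drifts}
f(z)=\delta I_m+Mz+zM',\qquad g(z)=\gamma I_m+Nz+zN'.
\end{equation}

\begin{theo}\label{mainOU}
Let $m\geq2$, $T>0$, $\delta,\gamma>m-1$ and $x,y\in\Sy_m^+$. For the equations with
drifts \eqref{drifts}, each of the properties i) and ii) is equivalent to the following
one: $(\gamma-\delta,y-x)$ is admissible, and $N=M+aI_m$ for some $a\geq0$, with $a=0$
if $\gamma-\delta<m-1$.
\end{theo}

For instance, two such processes of the same dimension $\delta>m-1$ but with different
rates of mean reversion have no ordered adapted coupling.

The new part of Theorem \ref{main} is the necessity of iii). To our knowledge it was
known only for $\delta=0$ and $x=0$, where $X\equiv0$ and it reduces to the theorem of
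\cite{GMM}. Comparison theorems for multidimensional equations, such as \cite{GM},
concern the preservation of an order from {\it all} ordered initial conditions, which
can be tested on the coefficients at the boundary. Here there is only one initial
condition, and the coupling may be designed to avoid the bad part of the boundary. The
work consists in showing that no coupling avoids it. Comparison results do hold for
the eigenvalues, see Perlman and Olkin \cite{PO}, \'Sniady \cite{Sn} and Matsuda
\cite{Mat}, but they do not order the matrix paths.

We borrow two ideas. The first, from viability theory, is to study the set of all
initial conditions from which the constraint can be maintained. The second is that one
component of an adapted coupling can be steered while the other moves no faster.
Bramson, Burdzy and Kendall \cite{BBK} used this to relate shy couplings to pursuit
games. In our setting, speed is measured by the rate function of \cite{DM}.
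Adaptedness is essential to this argument, and we make no claim about couplings which
anticipate the future.

In Section 2, we deduce from small time large deviations a metric property of the set
of good initial conditions. Section 3, which is deterministic, shows that this property
is very rigid. The two theorems are proved in Section 4. Section 5 contains
applications, and the Appendix collects two standard facts.

\section{Large deviations and shadowing}
In this section, the drifts are given by \eqref{drifts} with $\delta,\gamma>m-1$, and
$c\geq1$ is fixed. For $T>0$, let $K_T$ be the set of
$(x,y)\in\Sy_m^+\times\Sy_m^+$ from which some adapted coupling satisfies a.s.\
$X\leq cY$ on $[0,T]$. The next lemma is proved in the Appendix (A.2).

\begin{lem}\label{kernel}
a) Let $(x_n,y_n)\to(x,y)$ and $T_n\to T>0$. If there are adapted couplings starting
from $(x_n,y_n)$ for which $P(X\leq cY\mbox{ on }[0,T_n])\to1$, then $(x,y)\in K_T$.
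In particular, $K_T$ is closed.

b) If an adapted coupling satisfies a.s.\ $X\leq cY$ on $[0,T]$, then
$(X_t,Y_t)\in K_{T-t}$ a.s., for each $t<T$.
\end{lem}

Set $\Vert A\Vert^2=\tr(A'A)$. The Bures--Wasserstein distance on $\Sy_m^+$ is given by
\begin{equation}\label{bures}
d(x,z)^2=\tr x+\tr z-2\tr\big((x^{1/2}zx^{1/2})^{1/2}\big).
\end{equation}
For any $m\times m$ matrix $A$ with $A'A=x$, we have (see \cite{BJL})
\begin{equation}\label{lift}
d(x,z)=\min\{\Vert A-C\Vert:\ C'C=z\}.
\end{equation}
This distance induces the usual topology. Since $d(0,z)^2=\tr z$, its closed balls are
compact. For $x,z>0$, the quantity $\frac12d(x,z)^2$ is the minimum, over paths going
from $x$ to $z$ in unit time, of the rate function of \cite{DM} with its drift
parameter set to zero. We only need the following one-time estimates, which we derive
directly.

\begin{lem}\label{ld}
Let $X$ start from $x>0$. For every $\rho>0$, every $z>0$ and every neighbourhood $U$
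of $z$,
\begin{align}
\limsup_{t\to0}\,t\ln P(d(x,X_t)\geq\rho)&\leq-\tfrac12\rho^2,\label{up}\\
\liminf_{t\to0}\,t\ln P(X_t\in U)&\geq-\tfrac12d(x,z)^2.\label{low}
\end{align}
\end{lem}
{\bf Proof:} From any starting point $x\in\Sy_m^+$, the law of $X_t$, $t>0$, is a
non-central Wishart law (see \cite{Bru}, \cite{May}). Since $\delta>m-1$, it is
carried by the positive definite matrices. With
$\Sigma_t=\int_0^te^{sM}e^{sM'}ds$, its Laplace transform is
$$E[e^{\tr(\Theta X_t)}]=\det(I_m-2\Sigma_t\Theta)^{-\delta/2}
\exp\tr\big(e^{tM}xe^{tM'}\Theta(I_m-2\Sigma_t\Theta)^{-1}\big)$$
for symmetric $\Theta$ with $\Sigma_t^{-1}-2\Theta>0$. Hence, if $I_m-2\Theta>0$ and
$G=(I_m-2\Theta)^{-1}$,
$$\lim_{t\to0}t\ln E[e^{\tr(\Theta X_t)/t}]=\Lambda(\Theta):=\tfrac12\tr(x(G-I_m)),
\qquad\nabla\Lambda(\Theta)=GxG.$$
By the Appendix (A.1), for every $z\in\Sy_m^+$,
$$\sup_{I_m-2\Theta>0}\{\tr(\Theta z)-\Lambda(\Theta)\}=\tfrac12d(x,z)^2,$$
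and for $z>0$ the supremum is attained at a point where $\nabla\Lambda(\Theta)=z$.

We conclude as in the G\"artner--Ellis theorem \cite[Section 2.3]{DZ}. Chebyshev's
inequality gives the upper bound with rate $\frac12d(x,\cdot)^2$ on compact sets, and
the choice $\Theta=I_m/4$ gives exponential tightness. This proves \eqref{up}. For
\eqref{low}, tilt $P$ by $e^{\tr(\Theta X_t)/t}$, where $\nabla\Lambda(\Theta)=z$. The
limiting log-Laplace transform becomes
$H\mapsto\Lambda(\Theta+H)-\Lambda(\Theta)=\tr(Hz)+o(\Vert H\Vert)$. So $X_t\to z$ in
probability under the tilted laws, and the left side of \eqref{low} is at least
$\Lambda(\Theta)-\tr(\Theta z)$. $\Box$

\medskip
We say that $K\subset\Sy_m^+\times\Sy_m^+$ has the {\it shadowing property} if, for
each $(x,y)\in K$:
\begin{itemize}
\item[(S1)] for every $x_1\in\Sy_m^+$, there is $y_1$ with $(x_1,y_1)\in K$ and
$d(y,y_1)\leq d(x,x_1)$;
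\item[(S2)] for every $y_1\in\Sy_m^+$, there is $x_1$ with $(x_1,y_1)\in K$ and
$d(x,x_1)\leq d(y,y_1)$.
\end{itemize}

\begin{prop}\label{shadow}
The set $K_T$ has the shadowing property.
\end{prop}
{\bf Proof:} Let $(x,y)\in K_T$ and take a corresponding coupling. Suppose first that
$x,y,x_1>0$, and set $\rho=d(x,x_1)$. Fix $\epsilon>0$. By \eqref{low} for $X$ and
\eqref{up} for $Y$, for all small $t$,
$$P(d(X_t,x_1)<\epsilon)>P(d(y,Y_t)\geq\rho+\epsilon).$$
By Lemma \ref{kernel} b), $K_{T-t}$ therefore contains a point $(\tilde x,\tilde y)$
with $d(\tilde x,x_1)<\epsilon$ and $d(y,\tilde y)<\rho+\epsilon$. Let $\epsilon$ and
$t$ tend to $0$. By compactness and Lemma \ref{kernel} a), we obtain the point
$(x_1,y_1)$ required in (S1).

In general, $X_t$ and $Y_t$ are a.s.\ positive definite for each $t>0$, and they tend
to $x$ and $y$ as $t\to0$. Thus $(x,y)$ is a limit of positive definite pairs in
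$K_{T-t_n}$, with $t_n\to0$. Apply the first case to these pairs and to
$x_1+n^{-1}I_m$, and pass to the limit in the same way. To prove (S2), exchange the
roles of the two estimates. $\Box$

\section{A rigidity theorem}
For $0\leq r\leq m$, set
$$\Or_r=\{(x,y):\ 0\leq x\leq y,\ \rk(y-x)\leq r\}.$$

\begin{theo}\label{rigid}
Let $K\subset\Sy_m^+\times\Sy_m^+$ be a non-empty closed set with the shadowing
property, such that $\ker y\subset\ker x$ for all $(x,y)\in K$. Then either $K=\Or_r$
for some $r\leq m-2$, or $\Or_{m-1}\subset K\subset\Or_m$.
\end{theo}

We fix such a set $K$ for the rest of the section.

\subsection{Singular differences}
For a unit vector $v$, let $\Pi_v=I_m-vv'$ and $q^v=\Pi_vq\Pi_v$. If $p,q\in\Sy_m^+$
and $pv=0$, then $p^{1/2}qp^{1/2}=p^{1/2}q^vp^{1/2}$. So \eqref{bures} gives
\begin{equation}\label{pyth}
d(p,q)^2=d(p,q^v)^2+v'qv.
\end{equation}
In particular, $d(q^v,q)^2=v'qv$.

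\begin{lem}\label{compress}
a) Let $(x,y)\in K$ and let $v$ be a unit vector. There is $x_1$ such that
$$(x_1,y^v)\in K\quad\mbox{and}\quad d(x_1,x^v)^2\leq v'(y-x)v.$$
In particular, $K\subset\Or_m$.

b) Let $x,D\in\Sy_m^+$ with $Dv=0$. Then $(x,x+D)\in K$ if and only if
$(x^v,x^v+D)\in K$.
\end{lem}
{\bf Proof:} a) By (S2), there is $x_1$ with $(x_1,y^v)\in K$ and
$d(x_1,x)^2\leq v'yv$. Since $y^vv=0$, we have $x_1v=0$. By \eqref{pyth},
$d(x_1,x)^2=d(x_1,x^v)^2+v'xv$, and the inequality follows.

b) The direct implication is a case of a). Conversely, let $(x^v,x^v+D)\in K$. By (S1)
and \eqref{pyth}, there is $y$ with $(x,y)\in K$ and
$$d(x^v+D,y^v)^2+v'yv=d(x^v+D,y)^2\leq d(x^v,x)^2=v'xv.$$
Since $y\geq x$, this forces $y^v=x^v+D$ and $(y-x)v=0$. Hence $y-x=(y-x)^v=D$. $\Box$

\medskip
The next step is the key one. By b), a very large component in the direction $v$ can be
added without changing the difference. We then remove it along a slightly different
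direction.

\begin{lem}\label{translate}
If $(x,x+D)\in K$ and $D$ is singular, then $(z,z+D)\in K$ for every $z\in\Sy_m^+$.
\end{lem}
{\bf Proof:} Choose a unit vector $v$ with $Dv=0$, and let
$F=\{z\in\Sy_m^+:(z,z+D)\in K\}$. Let $p\in\Sy_m^+$ with $pv=0$, and let $\xi,\zeta$ be
vectors orthogonal to $v$. We claim that
\begin{equation}\label{swap}
p+\xi\xi'\in F\ \Longrightarrow\ p+\zeta\zeta'\in F.
\end{equation}
Indeed, by Lemma \ref{compress} b), $z_n=p+(\xi+nv)(\xi+nv)'$ belongs to $F$. Let $v_n$
be the unit vector in the direction of $nv+\xi-\zeta$. Then $v_n\to v$ and
$$\Pi_{v_n}(\xi+nv)=\Pi_{v_n}\zeta\longrightarrow\zeta.$$
Therefore
$$z_n^{v_n}\to p+\zeta\zeta',\qquad D^{v_n}\to D,\qquad v_n'Dv_n\to0.$$
Lemma \ref{compress} a), applied to $(z_n,z_n+D)$ and $v_n$, gives points of $K$ which
converge to $(p+\zeta\zeta',\,p+\zeta\zeta'+D)$. As $K$ is closed, \eqref{swap} holds.

Now $x^v\in F$, and each of $x^v$ and $z^v$ is a sum of $m-1$ matrices $\xi\xi'$ with
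$\xi\perp v$ (possibly $\xi=0$). Replacing the terms one at a time, we get $z^v\in F$.
Hence $z\in F$ by Lemma \ref{compress} b). $\Box$

\begin{lem}\label{strata}
There is $r\leq m-1$ such that $K\cap\Or_{m-1}=\Or_r$.
\end{lem}
{\bf Proof:} Let ${\cal D}$ be the set of singular $D$ with $(0,D)\in K$. It is closed,
and it contains $0$ by (S2) with $y_1=0$. By Lemma \ref{translate},
$$K\cap\Or_{m-1}=\{(z,z+D):\ z\in\Sy_m^+,\ D\in{\cal D}\}.$$
Let $D\in{\cal D}$ and let $G$ be any $m\times m$ matrix. By \eqref{lift},
$d(D,G'DG)^2\leq\Vert G-I_m\Vert^2\tr D$. So (S2) gives $x_1$ with
$$(x_1,G'DG)\in K,\qquad\tr x_1\leq\Vert G-I_m\Vert^2\tr D.$$
The matrix $G'DG-x_1$ lies between $0$ and the singular matrix $G'DG$. It is therefore
singular, and it belongs to ${\cal D}$.

Fix a matrix $H$ and repeat this operation $n$ times with $G=e^{H/n}$, starting from
$D_0=D$. We get $D_{k+1}=G'D_kG-x_{k+1}\in{\cal D}$. Since $0\leq D_k\leq(G^k)'DG^k$,
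the matrices $D_k$, $k\leq n$, are bounded uniformly in $n$, and $\tr x_k=O(n^{-2})$.
Thus
$$D_n=e^{H'}De^H-\sum_{k=1}^n(G^{n-k})'x_kG^{n-k}=e^{H'}De^H+O(1/n),$$
and $e^{H'}De^H\in{\cal D}$. The exponentials generate the group of matrices with
positive determinant, which acts transitively on the elements of $\Sy_m^+$ of a given
rank. Since ${\cal D}$ is closed, it consists of all elements of $\Sy_m^+$ of rank at
most $r$, where $r$ is the largest rank in ${\cal D}$. $\Box$

\subsection{Invertible differences}
Theorem \ref{rigid} follows from Lemmas \ref{compress} a) and \ref{strata}, together
with the next lemma.

\begin{lem}
If $K$ contains a pair with $y-x>0$, then it contains a pair with $\rk(y-x)=m-1$.
\end{lem}
{\bf Proof:} Let $\widetilde K$ be the set of pairs of $m\times m$ matrices $(A,C)$
with $(A'A,C'C)\in K$. Let $v$ be the last vector of the canonical basis, and let
$\Delta=\Delta(A,C)$ be the upper left block of size $m-1$ of $C'C-A'A$. On the open
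set $\{\Delta>0\}$, which meets $\widetilde K$, define
$$\psi(A,C)=\ln\det\Delta-\tr\Delta-|Cv|-\tfrac18\ln(1+\Vert C\Vert^2).$$
On $\widetilde K$, we have $\Vert A\Vert\leq\Vert C\Vert$. If $\psi\geq-L$, then
$\det\Delta\geq e^{-L}$ and $\ln(1+\Vert C\Vert^2)\leq8L$. Hence $\psi$ attains its
maximum over $\widetilde K\cap\{\Delta>0\}$ at some point $(A,C)$. It is enough to show
that $Cv=0$, for then $Av=0$ and $C'C-A'A$ has rank $m-1$.

Suppose that $Cv\neq0$, so that $\psi$ is smooth near $(A,C)$. For $h>0$, set
$C_h=C+h\nabla_C\psi$. By (S2) and \eqref{lift}, there is $A_h$ with
$(A_h,C_h)\in\widetilde K$ and $\Vert A_h-A\Vert\leq h\Vert\nabla_C\psi\Vert$. As
$h\to0$,
$$0\geq\psi(A_h,C_h)-\psi(A,C)\geq
h\Vert\nabla_C\psi\Vert\big(\Vert\nabla_C\psi\Vert-\Vert\nabla_A\psi\Vert\big)+o(h).$$
Thus
\begin{equation}\label{grad}
\Vert\nabla_C\psi\Vert\leq\Vert\nabla_A\psi\Vert.
\end{equation}
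Let $S$ be the matrix $\Delta^{-1}-I_{m-1}$, completed by a last row and column of
zeros, and let $\theta=\frac14(1+\Vert C\Vert^2)^{-1}$. Then
$$\nabla_A\psi=-2AS,\qquad
\nabla_C\psi=C(2S-\theta\Pi_v)-\Big(\frac1{|Cv|}+\theta\Big)Cvv'.$$
The two terms of $\nabla_C\psi$ are orthogonal, and the second has norm at least $1$.
Therefore
$$\Vert\nabla_C\psi\Vert^2-\Vert\nabla_A\psi\Vert^2\geq
1+4\tr\big(S(C'C-A'A)S\big)-4\theta\tr(SC'C).$$
Let $s\geq0$ be the largest eigenvalue of $S$. We have $4\theta\tr(SC'C)\leq s$. If
$s>0$, then $(1+s)^{-1}$ is the corresponding eigenvalue of $\Delta$. So in all cases
the first trace is at least $s^2/(1+s)$. The right side is thus at least
$$1+\frac{4s^2}{1+s}-s=\frac{1+3s^2}{1+s}>0,$$
which contradicts \eqref{grad}. $\Box$

\section{Proof of Theorems \ref{main} and \ref{mainOU}}
We begin with Theorem \ref{mainOU}. Set $\eta=\gamma-\delta$. It is clear that ii)
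implies i).

\subsection{The necessary condition}
Assume i). For $0<t\leq T$, the set $K_t$ is closed, contains $(x,y)$ and has the
shadowing property. Its elements $(p,q)$ satisfy $p\leq cq$, hence
$\ker q\subset\ker p$. So Theorem \ref{rigid} applies. Define $r(t)$ by
$K_t\cap\Or_{m-1}=\Or_{r(t)}$. This integer is a non-increasing function of $t$.
Reducing $T$ if necessary, we may assume that it takes a constant value $r\leq m-1$ on
$(0,T]$. Thus, for $0<t\leq T$,
\begin{equation}\label{Kt}
\Or_r\subset K_t\subset\Or_m,\qquad\mbox{and}\quad K_t=\Or_r\ \mbox{ if }r\leq m-2.
\end{equation}
We are now free to start the coupling at any point of $\Or_r$.

\begin{prop}\label{boundary}
Under \eqref{Kt}, we have $g(z)-f(z)\geq rI_m$ for all $z\in\Sy_m^+$, with equality if
$r\leq m-2$.
\end{prop}
{\bf Proof:} Let $v$ be a unit vector and $\kappa=v'(g(z)-f(z))v$. Choose orthonormal
vectors $e_1,\ldots,e_r$ orthogonal to $v$, and let $\Pi$ be the projection onto their
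span. For $\lambda>0$, the pair $(z,z+\lambda\Pi)$ is in $K_T$. Take a corresponding
coupling, and set
$$D_t=Y_t-X_t,\qquad R_t=(e_i'D_te_j)_{i,j\leq r},\qquad
u_t=(e_i'D_tv)_{i\leq r},\qquad w_t=v'D_tv.$$
Then $R_0=\lambda I_r$, $u_0=0$ and $w_0=0$. By Lemma \ref{kernel} b) and \eqref{Kt},
for $t<T$ we have a.s.\ $D_t\geq0$, and $\rk D_t\leq r$ if $r\leq m-2$. Taking a Schur
complement, we get
\begin{equation}\label{schur}
w_t\geq u_t'R_t^{-1}u_t\quad\mbox{on }\{R_t>0\},\qquad
\mbox{with equality if }r\leq m-2.
\end{equation}
(For $r=0$ the right side is $0$.)

We compare the expectations of both sides as $t\to0$. Since $\Pi v=0$, we have
$v'g(z+\lambda\Pi)v=v'g(z)v$, and so $E[w_t]=\kappa t+o(t)$. Next,
$d\langle e_i'Xv\rangle_t=(e_i'X_te_i+v'X_tv)\,dt$, and the same formula holds for $Y$.
With $\sigma=\tr(\Pi z)+r\,v'zv$, this gives
$$E|\Pi(X_t-X_0)v|^2=\sigma t+o(t),\qquad
E|\Pi(Y_t-Y_0)v|^2=(\sigma+r\lambda)t+o(t).$$
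By the triangle inequality in $L^2$, every limit point of $E|u_t|^2/(\lambda t)$ lies
in $[\ell_-,\ell_+]$, where
$$\ell_\pm=\Big(\sqrt{r+\sigma/\lambda}\pm\sqrt{\sigma/\lambda}\Big)^2.$$
For $0<\epsilon<1$, let
$\Omega_t=\{(1-\epsilon)\lambda I_r\leq R_t\leq(1+\epsilon)\lambda I_r\}$. By
\eqref{moment} below, $E\Vert D_t-D_0\Vert^4=O(t^2)$. Hence $P(\Omega_t^c)=O(t^2)$, and
the Cauchy--Schwarz inequality gives
$$E[(w_t+|u_t|^2)1_{\Omega_t^c}]=O(t^{3/2}).$$
Integrate \eqref{schur} over $\Omega_t$ and divide by $t$. Letting $t\to0$ and then
$\epsilon\to0$, we find that $\kappa\geq\ell_-$, and that $\kappa\leq\ell_+$ if
$r\leq m-2$. Finally, $\kappa$ does not depend on $\lambda$, and $\ell_\pm\to r$ as
$\lambda\to\infty$. $\Box$

\medskip
Write $g(z)-f(z)=\eta I_m+Lz+zL'$, with $L=N-M$. The choice $z=0$ gives $\eta\geq r$.
The choice $z=n\xi\xi'$, with $n\to\infty$, gives $(v'L\xi)(v'\xi)\geq0$ for all
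vectors $v$ and $\xi$. Thus $L\xi$ is a non-negative multiple of $\xi$ for each $\xi$,
that is, $L=aI_m$ with $a\geq0$. By \eqref{Kt}, $x\leq y$.

If $r=m-1$, then $\eta\geq m-1$ and the condition of Theorem \ref{mainOU} holds. If
$r\leq m-2$, the equality in Proposition \ref{boundary} gives $\eta=r$ and $a=0$, while
$(x,y)\in K_T=\Or_r$ gives $\rk(y-x)\leq\eta$. The condition holds again.

\subsection{The sufficient condition}
We use the following existence result \cite[Theorems 2.4 and 2.6]{CFMT}. If $b$ is a
symmetric matrix with $b\geq(m-1)I_m$, then equation \eqref{sde} with the drift
$z\mapsto b+Nz+zN'$ has an $\Sy_m^+$-valued weak solution from every starting point,
and these solutions form a Markov family.

Suppose first that $a=0$ and that $(\eta,y-x)$ is admissible. There is a solution $D$
with drift $\eta I_m+ND+DN'$ starting from $y-x$. For $\eta\geq m-1$, this is the result
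just quoted. Otherwise, take $D=\sum_{i\leq\eta}\xi_i\xi_i'$, where the $\xi_i$ are
independent Ornstein--Uhlenbeck processes in $\R^m$ with drift $N\xi_i$, driven by
standard Brownian motions. If $D$ is independent of $X$, drifts and brackets add, and
$Y=X+D$ gives ii).

Now let $a>0$, $\eta\geq m-1$ and $x\leq y$. Construct $(X,D^n)$ from $(x,y-x)$, one
interval $[k/n,(k+1)/n]$ at a time. On this interval, conditionally on the past, $X$
follows its own equation, and $D^n$ is an independent solution with drift
$$\eta I_m+2aX_{k/n}+ND^n+D^nN'.$$
Then $Y^n=X+D^n\geq X$ has the brackets of a Wishart process, and its drift is
$$g(Y^n_t)+2a(X_{\lfloor nt\rfloor/n}-X_t).$$
The bound \eqref{moment} holds uniformly in $n$, and the last term tends to $0$ in
$L^1$, locally uniformly in $t$. As in the Appendix (A.2), the laws of $(X,Y^n)$ are
tight and every limit point is an adapted coupling. It satisfies ii). This proves
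Theorem \ref{mainOU}. $\Box$

\subsection{All admissible dimensions}
We turn to Theorem \ref{main}. By additivity, iii) implies ii), which implies i).
Assume i), and let $Z$ have law $Q_0^m$ and be independent of the filtration of the
coupling. Then $(X+Z,Y+Z)$ is an adapted coupling of $Q_x^{\delta+m}$ and
$Q_y^{\gamma+m}$. Since $c\geq1$, we have $X+Z\leq c(Y+Z)$ on $[0,T]$. Both dimensions
now exceed $m-1$, so Theorem \ref{mainOU} with $M=N=0$ gives iii).

By Lemma \ref{kernel} b), Theorem \ref{mainOU} also applies a.s.\ to the starting point
$(X_t+Z_t,Y_t+Z_t)$, for each rational $t<T$. Hence $(\eta,Y_t-X_t)$ is admissible for
these $t$, and for all $t\leq T$ by continuity. $\Box$

\section{Some applications}
\subsection{Small and large times}
Theorem \ref{main} says that the order fails with positive probability. When the
obstruction comes from the dimensions, scaling turns this into an almost sure statement.

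\begin{prop}
Let $(X,Y)$ be any adapted coupling of $Q^\delta_x$ and $Q_y^\gamma$, with
$\gamma-\delta\notin{\cal G}_m$. Almost surely, for every $c\geq1$, the set
$\{t:X_t\not\leq cY_t\}$ is unbounded. If $x=y=0$, it also accumulates at $0$.
\end{prop}
{\bf Proof:} It suffices to fix an integer $c$. Adding $Z$ as in Subsection 4.3, we may
assume that $\delta,\gamma>m-1$. By Theorem \ref{main}, $K_1$ is empty. Let
$({\cal F}_t)$ be the filtration generated by the pair.

Suppose that $\Gamma=\{X_t\leq cY_t\mbox{ for all }t\geq t_0\}$ has positive
probability for some $t_0$. Since $E\tr(X_n+Y_n)=O(n)$, there is $L$ such that
$P(\tr(X_n+Y_n)>Ln)<P(\Gamma)/2$ for all $n\geq1$. Moreover,
$P(\Gamma\,|\,{\cal F}_n)\to1$ a.s.\ on $\Gamma$. So, for $\epsilon>0$ and large
$n\geq t_0$, the event
$$\{\tr(X_n+Y_n)\leq Ln,\ P(\Gamma\,|\,{\cal F}_n)>1-\epsilon\}$$
has positive probability. Almost surely on this event, the conditional law of
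$n^{-1}(X_{n+nt},Y_{n+nt})_{t\geq0}$ given ${\cal F}_n$ is an adapted coupling. It
starts in a fixed compact set, and it satisfies the constraint on $[0,1]$ with
probability at least $1-\epsilon$. By Lemma \ref{kernel} a), $K_1$ is not empty, a
contradiction.

Now let $x=y=0$, and suppose that the event
$\{X\leq cY\mbox{ on some interval }[0,\tau],\ \tau>0\}$ has positive probability. It
belongs to ${\cal F}_{0+}$, so conditioning on it preserves the continuous martingales
\eqref{mp}, and gives an adapted coupling. Under this coupling,
$n(X_{t/n},Y_{t/n})$ satisfies the constraint on $[0,1]$ with probability tending to
$1$. Thus $(0,0)\in K_1$, again a contradiction. $\Box$

\medskip
\noindent
{\bf Remark:} By contrast, for $x=y=0$ and $m-1<\delta\leq\gamma$, the laws at time $1$
can always be ordered, by a known argument (see \cite{PO}). The eigenvalues of $X_1$, in
decreasing order, have a density proportional to
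$$\prod_i\lambda_i^{(\delta-m-1)/2}e^{-\lambda_i/2}\prod_{i<j}(\lambda_i-\lambda_j),$$
which satisfies the FKG condition. Passing from $\delta$ to $\gamma$ multiplies it by an
increasing function, so the two vectors of eigenvalues are stochastically ordered.
Conjugating both by the same independent Haar orthogonal matrix gives $X_1\leq Y_1$.

\subsection{Solutions driven by the same Brownian motion}
For matrices, the classical form of the comparison theorem holds only trivially, even
when $\gamma-\delta$ and $y-x$ are very large.

\begin{prop}
Let $m\geq2$ and $\delta,\gamma>m-1$. Let $X$ and $Y$ be solutions with the drifts
\eqref{drifts}, driven by the same Brownian matrix. If, for some constants $c\geq1$ and
$T>0$, a.s.\ $X\leq cY$ on $[0,T]$, then a.s.\ $X=Y$ on $[0,T]$.
\end{prop}
{\bf Proof:} Define $K_t^*$ like $K_t$, using only couplings with a common Brownian
matrix. Lemma \ref{kernel} holds for these sets (see (A.2)), and hence so does
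Proposition \ref{shadow}. By Theorem \ref{rigid}, for $0<t\leq T$ we have
$K_t^*\subset\Or_m$, and either $K_t^*=\Or_0$ or $K^*_t\supset\Or_1$. By Lemma
\ref{kernel} b), it is enough to exclude the second case.

In that case, take orthonormal vectors $e,v$ and set $\xi=e+v$. There is an ordered
coupling with a common Brownian matrix starting from $p=\xi\xi'$ and $q=p+ee'$. Let
$J=\sqrt q-\sqrt p$. We claim that $Jv\neq0$. Otherwise, the identity
$$0=(q-p)v=\sqrt q\,Jv+J\sqrt p\,v$$
gives $J\xi=0$. Then $Je=0$ and $e'qe=e'pe$, which is false.

For this coupling, $w_s=v'(Y_s-X_s)v$ starts from $0$. Its drift is continuous, and its
bracket has the continuous density $4|(\sqrt{Y_s}-\sqrt{X_s})v|^2$. As $s\to0$,
$w_s/\sqrt s$ therefore converges in law to a centered Gaussian variable with variance
$4|Jv|^2>0$. This contradicts $w_s\geq0$. $\Box$

\subsection{Interlacing of the eigenvalues}
For a small difference of dimensions, a one-sided bound forces two-sided bounds on the
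eigenvalues $\lambda_1\geq\cdots\geq\lambda_m$.

\begin{prop}
Let $\gamma-\delta=k\in\{0,\ldots,m-2\}$. Suppose that an adapted coupling of
$Q_x^\delta$ and $Q_y^\gamma$ satisfies a.s.\ $X\leq cY$ on $[0,T]$, for some constant
$c\geq1$. Then a.s., for all $t\leq T$ and $i\leq m-k$,
$$\lambda_{i+k}(Y_t)\leq\lambda_i(X_t)\leq\lambda_i(Y_t).$$
\end{prop}
{\bf Proof:} By the last assertion of Theorem \ref{main}, $Y_t-X_t$ is non-negative and
has rank at most $k$. Apply Weyl's inequalities. $\Box$

\section{Appendix}
{\bf (A.1) On the dual formula for the distance $d$.}

\medskip
\noindent
For $x>0$, $z\in\Sy_m^+$ and $G>0$, set
$$\Phi_z(G)=\tr((I_m-G)x)+\tr((I_m-G^{-1})z).$$
In the notation of Lemma \ref{ld}, $\Phi_z(G)=2(\tr(\Theta z)-\Lambda(\Theta))$. We
check the known formula $\sup_{G>0}\Phi_z(G)=d(x,z)^2$ (see \cite{BJL}). If $A'A=x$ and
$C'C=z$, then
$$\Vert A-C\Vert^2-\Phi_z(G)=\Vert AG^{1/2}-CG^{-1/2}\Vert^2.$$
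By \eqref{lift}, $\Phi_z(G)\leq d(x,z)^2$. If $z>0$, the matrix
$G=x^{-1/2}(x^{1/2}zx^{1/2})^{1/2}x^{-1/2}$ satisfies $GxG=z$, and the choice $C=AG$
shows that equality holds. For singular $z$, use
$\Phi_z\geq\Phi_{z+\epsilon I_m}-m\epsilon$ and let $\epsilon\to0$.

\vspace{.5cm}
\noindent
{\bf (A.2) On the martingale problem for couplings.}

\medskip
\noindent
Let ${\cal L}_f$ and ${\cal L}_g$ be the generators of the two equations. A probability
on $C(\R_+;\Sy_m^+\times\Sy_m^+)$ with a given starting point is the law of an adapted
coupling if and only if
\begin{equation}\label{mp}
\phi(X_t)-\int_0^t{\cal L}_f\phi(X_s)\,ds\quad\mbox{and}\quad
\phi(Y_t)-\int_0^t{\cal L}_g\phi(Y_s)\,ds
\end{equation}
are martingales in the filtration of the pair, for every smooth $\phi$ with compact
support. The Brownian matrices are recovered on an extension of the space by the
representation theorem \cite[Chap.~VII]{RY}. The coefficients have at most linear
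growth. So the Burkholder and Gronwall inequalities give
\begin{equation}\label{moment}
E\Vert X_t-X_s\Vert^4+E\Vert Y_t-Y_s\Vert^4\leq C|t-s|^2,
\end{equation}
with a constant which is uniform over couplings, for bounded times and bounded starting
points.

In Lemma \ref{kernel} a), the laws are tight by \eqref{moment}. The variables
\eqref{mp} are bounded continuous functions of the path, so every limit point is an
adapted coupling starting from $(x,y)$. For $T_0<T$, the set of paths with $X\leq cY$ on
$[0,T_0]$ is closed, so it has probability one in the limit. By continuity, the
inequality holds on $[0,T]$.

For b), the martingale property passes to regular conditional distributions
\cite[Theorem 1.2.10]{SV}, and countably many functions $\phi$ suffice. Thus the
conditional law of $(X_{t+\cdot},Y_{t+\cdot})$ given the past up to time $t$ is a.s.\ an
adapted coupling starting from $(X_t,Y_t)$. It satisfies the constraint on $[0,T-t]$.

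Couplings with a common Brownian matrix are the solutions of a martingale problem for
the pair $(X,Y)$, with continuous coefficients. Both arguments apply to them without
change.

\end{document}
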